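# Well posedness of optimal control problems: a sharp growth condition on the Hamiltonian

Claude

*Autonomous unpublished manuscript*

We study free end point control problems with a compact control region and data whose state derivatives are locally Lipschitz. Suppose that, along one optimal trajectory, the Hamiltonian has a unique maximizer and decreases away from it at least like a convex function $\Phi$. If $\int_0^1\Phi(r)r^{-3}dr=\infty$, well posedness is equivalent to differentiability of the value function at the initial state. For every $\Phi$ with finite integral, the equivalence fails for some problem. For quadratic $\Phi$, and also for bang-bang controls with simple nonsimultaneous switchings, the order of growth of the cost and the order of differentiability of the value function are conjugate exponents.

## Introduction

Fix $T>0$ and a nonempty compact set $U\subset R^M$. Let $X$ be the set of measurable controls $u:[0,T]\to U$, with the convergence of $L^1$. For $p\in R^N$ put

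$$I(u,p)=\int_0^T f(y,u)\,dt+k(y(T)),\qquad \dot y=g(y,u),\quad y(0)=p, \tag{1}$$

and $V(p)=\inf_X I(\cdot,p)$. Given $x^\star$, the problem is to minimize $J=I(\cdot,x^\star)$. Following Zolezzi 1994, we call it *well posed* if it has exactly one minimizer $u^\star$, and $u_n\to u^\star$ whenever $p_n\to x^\star$ and $I(u_n,p_n)-V(p_n)\to0$. Such sequences $u_n$ are called asymptotically minimizing.

For $k=0$, theorem 3 of Zolezzi 1994 obtains well posedness from four hypotheses:

- (Z1) $V$ is differentiable near $x^\star$, and its gradient is continuous at $x^\star$;
- (Z2) along every optimal trajectory the Hamiltonian has a unique maximizer, for a.e. $t$;
- (Z3) optimal controls with the same initial adjoint state coincide;
- (Z4) limits of asymptotically minimizing states are optimal states.

Conversely, by theorem 4 there, well posedness makes $V$ differentiable at $x^\star$.

Under (Z1) all optimal controls have the initial adjoint state $-\nabla V(x^\star)$, so (Z3) amounts to assuming uniqueness. Zolezzi verifies it when the Hamiltonian system has a Lipschitz right-hand side. The same mechanism underlies the uniqueness theorems in Cannarsa, Frankowska 1991 and Cannarsa, Sinestrari 2004.

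Here we determine how much nondegeneracy is needed to dispense with (Z3) and (Z4). We assume that $f_x$, $g_x$ and $\nabla k$ are locally Lipschitz in $x$, and that an optimal control $u^\star$ exists. In the model case, $g,f_x,g_x$ are Lipschitz in $u$ as well, and the Hamiltonian along this one trajectory satisfies

$$H(t,u^\star(t))-H(t,u)\ge\Phi(c|u-u^\star(t)|),\qquad u\in U.$$

Here $c>0$ and $\Phi$ is a *gauge*, that is, a convex function $[0,\infty)\to[0,\infty)$ vanishing exactly at $0$. Differentiability of $V$ at the single point $x^\star$ characterizes well posedness for all such problems **if and only if**

$$\int_0^1\frac{\Phi(r)}{r^3}\,dr=\infty \tag{2}$$

(theorems 2 and 5). Thus $r^2/\log(1/r)$ suffices, while $r^2/\log^{1+\epsilon}(1/r)$ does not. The data need not be convex, and the general form of the growth condition allows simple switchings.

For $\Phi(r)=r^2$ the equivalence is quantitative. For $0<\alpha\le1$, the cost grows with order $1+1/\alpha$ on the whole of $X$ exactly when $V$ is differentiable at $x^\star$ with a remainder of order $1+\alpha$ (theorem 6). Within this class of problems, the initial states at which these properties fail have zero $(N-1+\alpha)$-dimensional measure (corollary 7).

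Section 1 contains two abstract inequalities. The control problem is treated in section 2. Section 3 discusses related work and gives examples.

## 1. Abstract results

The letters $c,C$ denote positive constants, which may change from line to line. Let $B$ be the closed ball of center $x^\star$ and radius 2. In this section $X$ is any set, and $I:X\times B\to R$ is a bounded function with a bounded gradient $\pi(u,p)$ in $p$, such that

$$|I(u,p')-I(u,p)-\pi(u,p)\cdot(p'-p)|\le C|p'-p|^2 \tag{3}$$

for all $u,p,p'$. Then $V=\inf_uI(u,\cdot)$ is Lipschitz and $V-C|\cdot|^2$ is concave.

Let $u^\star$ minimize $J=I(\cdot,x^\star)$ and put $\pi^\star=\pi(u^\star,x^\star)$. By (3),

$$V(x^\star+\xi)\le V(x^\star)+\pi^\star\cdot\xi+C|\xi|^2. \tag{4}$$

For $0<r\le2$ define

$$\sigma(r)=\max_{|\xi|\le r}\,[V(x^\star)+\pi^\star\cdot\xi-V(x^\star+\xi)].$$

Gâteaux and Fréchet differentiability agree for Lipschitz functions on $R^N$. Hence, by (4), $V$ is differentiable at $x^\star$ iff $\sigma(r)=o(r)$.

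The next lemma adapts the classical duality between differentiability and strong minima (see Asplund, Rockafellar 1969).

LEMMA 1 *If $|p-x^\star|\le r$, $0<r\le1$ and $I(u,p)\le V(p)+\varepsilon$, then*

$$|\pi(u,p)-\pi^\star|\le\frac{\varepsilon+\sigma(2r)}{r}+Cr. \tag{5}$$

*Moreover, for $0<r\le2$,*

$$\sigma(r)\le\sup_{u\in X}\big\{r|\pi(u,x^\star)-\pi^\star|-J(u)+J(u^\star)\big\}+Cr^2. \tag{6}$$

PROOF. Let $|\xi|=r$. By (3) and (4),

$$V(p+\xi)\le I(u,p+\xi)\le V(x^\star)+\pi^\star\cdot(p-x^\star)+\varepsilon+\pi(u,p)\cdot\xi+Cr^2.$$

The left side is at least $V(x^\star)+\pi^\star\cdot(p+\xi-x^\star)-\sigma(2r)$. Maximizing $(\pi^\star-\pi(u,p))\cdot\xi$ gives (5). For (6), take the infimum over $u$ in $I(u,x^\star+\xi)\ge J(u)+\pi(u,x^\star)\cdot\xi-C|\xi|^2$. ■

## 2. Optimal control

We return to (1), under the following standing assumption.

**(A)** *The functions $f,g,f_x,g_x$ are continuous on $R^N\times U$, $k$ is of class $C^1$, and $|g(x,u)|\le C(1+|x|)$. The functions $f_x(\cdot,u)$, $g_x(\cdot,u)$, $\nabla k$ are Lipschitz on bounded sets, uniformly in $u$.*

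The next condition is used only where mentioned.

**(L)** *The functions $g,f_x,g_x$ are Lipschitz on bounded subsets of $R^N\times U$.*

For $z=(y,q)\in R^{2N}$ write

$$h(z,u)=q\cdot g(y,u)-f(y,u),\qquad \Omega(y,q)=(q,-y),$$

and let $\nabla h$ be the gradient in $z$. For any $(u,p)$, optimal or not, the state and the adjoint state form the solution $z=z(u,p)$ of

$$\dot z=\Omega\nabla h(z,u),\qquad y(0)=p,\quad q(T)=-\nabla k(y(T)).$$

For $p\in B$ these curves stay in a fixed closed ball $Z$. On $Z$, $\nabla h(\cdot,u)$ is Lipschitz uniformly in $u$.

If $u,v\in X$, $p,p'\in B$ and $z=(y,q)=z(u,p)$, then

$$\Big|I(v,p')-I(u,p)+q(0)\cdot(p'-p)+\int_0^T[h(z,v)-h(z,u)]dt\Big|\le C\Big(|p'-p|+\int_0^T|\nabla h(z,v)-\nabla h(z,u)|dt\Big)^2. \tag{7}$$

Indeed, let $y+\xi$ be the state of $(v,p')$. Since $h_q=g$, Gronwall's lemma bounds $\|\xi\|_\infty$ by a constant times the last parenthesis. Writing $f=q\cdot g-h$ and integrating $q\cdot\dot\xi$ by parts, we get

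$$I(v,p')-I(u,p)=-q(0)\cdot\xi(0)-\int_0^T[h(y+\xi,q,v)-h(z,u)-h_y(z,u)\cdot\xi]dt+O(|\xi(T)|^2).$$

Expanding $h(y+\xi,q,v)$ to first order in $\xi$ gives (7). In particular, (3) holds with $\pi(u,p)=-q(0)$.

Let $u^\star$ be an optimal control. Put $z^\star=(y^\star,q^\star)=z(u^\star,x^\star)$, $H(t,u)=h(z^\star(t),u)$, and

$$\Delta(t,u)=H(t,u^\star(t))-H(t,u),\qquad w(t,u)=\nabla h(z^\star(t),u)-\nabla h(z^\star(t),u^\star(t)).$$

By the maximum principle, $\Delta(t,\cdot)\ge0$ for a.e. $t$. For $u\in X$ set

$$d(u)=\int_0^T|w(t,u(t))|dt,\qquad \rho(u)=d(u)+\Big(\int_0^T\Delta(t,u(t))dt\Big)^{1/2}.$$

Gronwall's lemma, applied forward to $y$ and then backward to $q$, gives

$$\|z(u,x^\star)-z^\star\|_\infty\le C\,d(u). \tag{8}$$

A subspace $\Lambda\subset R^{2N}$ is *isotropic* if $\lambda\cdot\Omega\lambda'=0$ for all $\lambda,\lambda'\in\Lambda$. The zero subspace and all lines through the origin are isotropic.

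Given a gauge $\Phi$, we say that $u^\star$ satisfies **condition $G(\Phi)$** if there are $c>0$, a subdivision of $[0,T]$ into finitely many closed intervals $E_j$, points $\tau_j\in E_j$ and isotropic subspaces $\Lambda_j$ with the following property. For a.e. $t\in E_j$ and every $u\in U$, some $\lambda\in\Lambda_j$ satisfies

$$\Delta(t,u)\ge\Phi(c|w(t,u)-\lambda|)+c|t-\tau_j||\lambda|. \tag{9}$$

With $\Lambda_j=\{0\}$ this reads $\Delta\ge\Phi(c|w|)$. The vectors $\lambda$ allow for switchings at the times $\tau_j$. Proposition 8 gives sufficient conditions for (9).

THEOREM 2 *Assume (A). Let $u^\star$ be an optimal control satisfying $G(\Phi)$, where the gauge $\Phi$ fulfils (2). Then the problem is well posed if and only if*

*(i) $V$ is Gâteaux differentiable at $x^\star$, and*

*(ii) for a.e. $t$, $u^\star(t)$ is the only maximizer of $H(t,\cdot)$ on $U$.*

We need two lemmas. The first is an approximate maximum principle of the kind introduced in Ekeland 1974. It does not involve $u^\star$.

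LEMMA 3 *Let $p\in B$, $\varepsilon>0$, $I(u,p)\le V(p)+\varepsilon$ and $z=z(u,p)$. For every $v\in X$ and every interval $E\subset[0,T]$,*

$$\int_E[h(z,v)-h(z,u)]dt\le C\sqrt\varepsilon\,(\sqrt\varepsilon+W),\qquad W=\int_E|\nabla h(z,v)-\nabla h(z,u)|dt.$$

PROOF. Denote the left side by $D$, and let $0<\theta\le1$. By Lyapunov's convexity theorem there is a measurable $E'\subset E$ over which the two integrals equal $\theta D$ and $\theta W$. Apply (7), with $p'=p$, to the control equal to $v$ on $E'$ and to $u$ elsewhere. This gives $-\varepsilon\le-\theta D+C\theta^2W^2$. Now take $\theta=\sqrt\varepsilon/(\sqrt\varepsilon+W)$. ■

LEMMA 4 *Assume $G(\Phi)$ and (2). For $p,\varepsilon,u,z$ as in lemma 3, put*

$$\eta=|z(0)-z^\star(0)|+\sqrt\varepsilon.$$

*Then $\rho(u)\to0$ as $\eta\to0$, uniformly in $(u,p,\varepsilon)$. If $\Phi(r)=r^2$, then $\rho(u)\le C\eta$.*

PROOF. Write $w(t)=w(t,u(t))$, $\Delta(t)=\Delta(t,u(t))$, $\zeta=z-z^\star$ and

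$$m(t)=\eta+\int_0^t|w|.$$

We shall bound from below the time that $m$ needs to grow by a fixed factor. No constant depends on $(u,p,\varepsilon)$.

*Step 1.* We have $|\dot\zeta-\Omega w|\le C|\zeta|$, hence $|\zeta(t)|\le Cm(t)$. Furthermore

$$h(z,u^\star)-h(z,u)=\Delta-w\cdot\zeta+O(|\zeta|^2),\qquad|\nabla h(z,u^\star)-\nabla h(z,u)|\le|w|+C|\zeta|.$$

Apply lemma 3 with $v=u^\star$ and $E=[s,t]$. Since $\sqrt\varepsilon\le m(s)$, we obtain

$$\int_s^t\Delta\le\int_s^tw\cdot\zeta+C(t-s)m(t)^2+Cm(s)m(t). \tag{10}$$

In particular,

$$\int_s^t\Delta\le Cm(t)^2. \tag{11}$$

Thus $\rho(u)\le Cm(T)$, and it suffices to estimate $m(T)$.

*Step 2.* Let $[s,t]\subset E_j$. Choose a measurable $\lambda(\cdot)$ with values in $\Lambda_j$ which satisfies (9) along $u$. It is uniformly bounded, because $w,\Delta$ are bounded and $\Phi(r)\to\infty$ as $r\to\infty$. Put

$$A=\int_s^t|w-\lambda|,\qquad D=\int_s^t|\lambda|\le m(t)+A.$$

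For $r\in[s,t]$ we have $\zeta(r)=\zeta(s)+\Omega\int_s^rw+O((t-s)m(t))$. By isotropy,

$$w(r)\cdot\Omega w(r')=(w-\lambda)(r)\cdot\Omega w(r')+\lambda(r)\cdot\Omega(w-\lambda)(r').$$

The integral of this expression over $s<r'<r<t$ is at most $Am(t)+DA$. Therefore (10) gives

$$\int_s^t\Delta\le CQ,\qquad Q=m(s)m(t)+(t-s)m(t)^2+A(m(t)+A).$$

Every bounded $\phi\ge0$ satisfies $\int\phi\le2\beta\|\phi\|_\infty+\beta^{-1}\int|r-\tau_j|\phi\,dr$ for all $\beta>0$. Optimizing in $\beta$ yields

$$\Big(\int\phi\Big)^2\le8\|\phi\|_\infty\int|r-\tau_j|\phi(r)\,dr. \tag{12}$$

Taking $\phi=|\lambda|$ and using (9), we find $D^2\le CQ$. So, for some constant $C_0$,

$$m(t)-m(s)\le A+C_0\sqrt Q. \tag{13}$$

Fix $\gamma>0$ with $2\gamma+2C_0\sqrt\gamma<1$. Suppose that $m(s)=\gamma m(t)$ and $t-s\le\gamma$. Then $A>\gamma m(t)$, since otherwise $Q\le4\gamma m(t)^2$ and (13) fails. By Jensen's inequality, (9) and (11),

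$$(t-s)\,\Phi\Big(\frac{c\gamma m(t)}{t-s}\Big)\le\int_s^t\Phi(c|w-\lambda|)\le Cm(t)^2.$$

Hence, for some constant $C_1$ and with $c$ as in (9),

$$\Phi(b)\le C_1m(t)\,b,\qquad\text{where } b=\frac{c\gamma m(t)}{t-s}. \tag{14}$$

*Step 3.* Let $0<\mu\le m(T)$ and $\mu_i=\gamma^i\mu$. Let $n\ge0$ satisfy $\mu_n\ge\eta$, and choose $t_0>\dots>t_n$ with $m(t_i)=\mu_i$. Call $[t_{i+1},t_i]$ exceptional if it is longer than $\gamma$ or lies in no $E_j$. The number of exceptional intervals is bounded by a constant $n_0$, and (14) applies to all the others.

If $\Phi(r)=r^2$, each nonexceptional interval has length at least $c\gamma/C_1$, so $n$ is bounded by a constant. Taking $\mu=m(T)$ and $n$ maximal gives $m(T)<\gamma^{-n-1}\eta\le C\eta$.

For a general gauge define the nondecreasing function

$$\omega(s)=\max\{r\in[0,1]:\Phi(r)\le sr\},\qquad s>0.$$

As $\Phi(r)/r$ is nondecreasing, the set of $r\in(0,1]$ with $\Phi(r)/r>s$ is $(\omega(s),1]$. With the convention $1/0=\infty$, Tonelli's theorem gives

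$$\int_0^1\frac{\Phi(r)}{r^3}dr=\int_0^{\Phi(1)}\Big(\frac1{\omega(s)}-1\Big)ds. \tag{15}$$

Let $C_1\mu<\Phi(1)$. On a nonexceptional interval $[t_{i+1},t_i]$, (14) implies $b\le\omega(C_1\mu_i)$. Summing the lengths, we get

$$\sum_{i=0}^{n-1}\min\Big\{1,\frac{c\gamma\mu_i}{\omega(C_1\mu_i)}\Big\}\le n_0+T.$$

By (2) and (15), $1/\omega$ is not integrable near $0$. Since $\omega$ is monotone and $\mu_i$ is geometric, the full series diverges. Thus $n\le n(\mu)$ for an integer $n(\mu)$ depending only on $\mu$. Consequently $\eta\le\gamma^{n(\mu)+1}\mu$ forces $m(T)<\mu$. This proves the first assertion, because $\mu$ can be taken arbitrarily small. ■

PROOF OF THEOREM 2. *Sufficiency.* Let $p_n\to x^\star$ and $I(u_n,p_n)\le V(p_n)+\varepsilon_n$, with $0<\varepsilon_n\to0$. Use (5) with $r=|p_n-x^\star|+\sqrt{\varepsilon_n}$. By (i), the initial adjoint states converge to $q^\star(0)$. Lemma 4 then gives $\int_0^T\Delta(t,u_n(t))dt\to0$.

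Every subsequence therefore has a further subsequence along which $\Delta(t,u_n(t))\to0$ a.e. Along it, $u_n(t)\to u^\star(t)$ a.e., by (ii) and compactness of $U$. Hence $u_n\to u^\star$ in $L^1$. Constant sequences show that $u^\star$ is the only minimizer.

*Necessity.* If the problem is well posed, then $d(u)\to0$ as $J(u)\to J(u^\star)$. Only controls with $J(u)-J(u^\star)\le Cr$ matter in the supremum in (6). So (8) gives $\sigma(r)=o(r)$, which is (i). This part is theorem 4 of Zolezzi 1994.

If (ii) fails, measurable selection gives a control $u\ne u^\star$ with $\Delta(t,u(t))=0$ a.e. By (9), $w(t,u(t))=0$ a.e. Hence $g(y^\star,u)=g(y^\star,u^\star)$, and then $f(y^\star,u)=f(y^\star,u^\star)$. Thus $u$ is a second optimal control. ■

Condition (2) cannot be weakened.

THEOREM 5 *Let $\Phi$ be a gauge with $\int_0^1\Phi(r)r^{-3}dr<\infty$. There is an ill posed problem satisfying (A) and (L), with $N=3$, $M=2$, $k=0$, $x^\star=0$ and $U$ a disc, such that:*

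*(a) $V(p)=O(|p|^2)$ as $p\to0$;*

*(b) there are exactly two optimal controls, and (Z2), (Z4) hold;*

*(c) one of them is $u^\star=0$, and it satisfies $\Delta(t,u)\ge\Phi(c|u|)$, hence $G(\Phi)$.*

PROOF. We build a second extremal which spirals away from the first at time $0$. We then choose a terminal cost that makes both optimal, and finally absorb that cost into $f$.

*Step 1: the spiral.* By (15), $\int_0^1ds/\omega(s)<\infty$. Put $\kappa_0(\theta)=e^\theta/\omega(e^\theta)$ for $\theta\le0$, and $\kappa_0(\theta)=1$ for $\theta>0$. Then $\kappa_0$ is integrable on $(-\infty,0)$, and $\kappa_0(\theta-s)\ge\kappa_0(\theta)/e$ for $\theta\le0\le s\le1$.

Let $\kappa$ be a large multiple of the convolution of $\kappa_0$ with $\exp(-\frac14\sqrt{1+\theta^2})$. It is smooth, positive and bounded, and it is integrable at $-\infty$ but not at $+\infty$. Moreover

$$|\kappa'|+|\kappa''|\le C\kappa\ \text{ on }R,\qquad \kappa(\theta)\ge\max\{\kappa_0(\theta),\,ce^{\theta/4}\}\ \text{ for }\theta\le0.$$

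The substitution $t=\int_{-\infty}^\theta\kappa$ maps $R$ onto $(0,\infty)$. Let $T$ correspond to $\theta=0$. Identifying $R^2$ with the complex plane, define

$$\zeta(t)=e^{(1-i)\theta}\quad(t>0),\qquad\zeta(t)=0\quad(t\le0).$$

For $j\le3$ we have $|\zeta^{(j)}(t)|\le Ce^\theta\kappa^{-j}\to0$ as $t\downarrow0$. Hence $\zeta\in C^3(R)$. Put

$$v=\dot\zeta,\qquad n=(\zeta_2,-\zeta_1),\qquad a=n\cdot v.$$

For $t>0$ one computes $|n|=e^\theta$, $|v|=\sqrt2\,e^\theta/\kappa$ and $a=e^{2\theta}/\kappa$. On $(0,T]$ we have $|v|/\sqrt2\le\omega(e^\theta)\le1$, and so

$$\Phi(|v|/\sqrt2)\le e^\theta|v|/\sqrt2=a. \tag{16}$$

Let $U$ be the closed disc of center $0$ and radius 2. Then $v\in X$.

*Step 2: the running cost.* For $(u,v)\in R^4\setminus\{0\}$ let

$$\chi=\frac{|u|^2}{|u|^2+|u-v|^2},\qquad P=\chi|u-v|^2=(1-\chi)|u|^2,\qquad \Gamma=\chi\,(u-v/2).$$

Set $P=0$ and $\Gamma=0$ at the origin. For a constant $L\ge2\sup\kappa$, to be fixed later, define

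$$\ell(t,u)=LP(u,v(t))+n(t)\cdot\Gamma(u,v(t)).$$

The functions $P$ and $\Gamma$ are smooth off the origin and homogeneous of degrees 2 and 1. So $D^2P$ and $D\Gamma$ are bounded, and $|D^2\Gamma|\le C/(|u|+|v|)$. Since $|n|\le C|v|$, the second derivatives of $\ell$ are bounded on bounded subsets of $\{t>0\}$. For $t\le0$ we have $\ell=L|u|^2/2$, and the values and first derivatives match as $t\downarrow0$. Hence $\ell$ has a locally Lipschitz gradient, and

$$g(x,u)=(1,|u|,u_1),\qquad f(x,u)=\ell(x_1,u)+x_3u_2$$

satisfy (A) and (L).

Consider the controls $u^0=0$ and $u^1=v$. Since $\ell(t,0)=0$, the corresponding solutions of $\dot z=\Omega\nabla h(z,u)$, $z(0)=0$, are

$$y^0=(t,0,0),\quad q^0=0;\qquad y^1=\Big(t,\int_0^t|v|,\zeta_1\Big),\quad q^1=\Big(\int_0^t\ell_t(s,v(s))ds,\,0,\,\zeta_2\Big).$$

Put $\Delta^i(t,u)=h(y^i,q^i,u^i)-h(y^i,q^i,u)$. Using $\ell(t,v)=a/2$, we find for $t>0$

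$$\Delta^0=\ell=\chi\,[L|u-v|^2+n\cdot(u-v)+a/2],$$

$$\Delta^1=\ell-n\cdot u+a/2=(1-\chi)\,[L|u|^2-n\cdot u+a/2].$$

Since $|n|^2=\kappa a\le La/2$, we have $|n\cdot\xi|\le L|\xi|^2/2+a/4$ for all $\xi$. Therefore

$$\Delta^0\ge\frac L2P+\frac a4\chi,\qquad\Delta^1\ge\frac L2P+\frac a4(1-\chi). \tag{17}$$

In particular, for $t>0$, $\Delta^i(t,\cdot)$ vanishes only at $u^i(t)$.

*Step 3: the terminal cost.* Let $S=\int_0^T|v|$ and $F=\int_0^Tf(y^1,v)=\int_0^T(a/2+\zeta_1v_2)$. Choose a smooth function $\psi$ equal to 0 near $0$ and to 1 near $S$. Put

$$k_0(x)=-\psi(x_2)[F+q^1(T)\cdot(x-y^1(T))],\qquad k(x)=k_0(x)+Kx_2^2(S-x_2)^2.$$

Then $J(u^i)=0$ and $q^i(T)=-\nabla k(y^i(T))$. So $q^i$ is the adjoint state of $u^i$.

Let $u\in X$ have the state $y$ starting at $0$. Put $\xi=y_3-y_3^i$ and $s=y_2(T)=\|u\|_1$. Substituting the formulas for $\Delta^i$ gives

$$\int_0^T[f(y,u)-f(y^i,u^i)]=\int_0^T\Delta^i+q_3^i(T)\xi(T)+\int_0^T\xi\,(u_2-u_2^i).$$

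We have $y_1(T)=T$, and the restriction of $k_0$ to $\{x_1=T\}$ does not depend on $L$ or $K$. Expanding it at $y^i(T)$ and using (17), we obtain

$$J(u)\ge\frac L2\int_0^TP+Ks^2(S-s)^2-C_2\|u-u^i\|_1^2,\qquad i=0,1, \tag{18}$$

with $C_2$ independent of $L$ and $K$.

The pointwise inequalities

$$|u-v|\le|v|-|u|+2\min\{|u|,|u-v|\},\qquad\min\{|u|,|u-v|\}^2\le2P$$

yield $\|u-v\|_1^2\le2(S-s)^2+16T\int_0^TP$. Choose $K\ge8(C_2+1)/S^2$ and $L\ge32T(C_2+1)$. Use (18) with $i=0$ if $s\le S/2$, and with $i=1$ otherwise. The result is

$$J(u)\ge\min_{i=0,1}\|u-u^i\|_1^2. \tag{19}$$

*Step 4: conclusion.* By (19), the optimal controls are exactly $u^0$ and $u^1$. Since $|I(u,p)-J(u)|\le C|p|$, every asymptotically minimizing sequence is minimizing, and so has a subsequence converging to $u^0$ or $u^1$. Together with (17), this proves (b).

Apply (8) to both optimal controls. As $q^i(0)=0$, (L) and (19) give $|\pi(u,0)|\le CJ(u)^{1/2}$. Then (4) and (6) prove (a).

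For (c), note that $\frac38\Phi(r)r^{-2}\le\int_r^{2r}\Phi(s)s^{-3}ds$, so $\Phi(r)\le Cr^2$ on $[0,2]$. If $|u-v|\ge|u|/2$, then $P\ge|u|^2/5$, and (17) gives $\Delta^0\ge\Phi(c|u|)$ for small $c$. Otherwise $\chi\ge4/5$ and $|u|\le2|v|$. In that case (16), (17) and convexity give $\Delta^0\ge a/5\ge\Phi(|u|/15)$. Condition $G(\Phi)$ follows because $|w|\le C|u|$.

Finally, replace $(f,k)$ by $(f+\nabla k\cdot g,\,0)$. This preserves (A) and (L), and subtracts $k(p)=O(|p|^2)$ from $I(u,p)$. It turns each adjoint state $q$ into $q+\nabla k(y)$, and leaves $\Delta^0,\Delta^1$ unchanged. ■

We now turn to rates. Call $\delta:X\to[0,\infty)$ an *admissible distance from $u^\star$* if $c\,d\le\delta\le C\rho$. Both $d$ and $\rho$ are admissible. Proposition 8 gives cases in which $\|u-u^\star\|_1$ or $\|u-u^\star\|_2$ is admissible.

THEOREM 6 *Assume (A). Let $u^\star$ be an optimal control satisfying $G(r^2)$, and let $\delta$ be an admissible distance. For all $u\in X$, $0<r\le1$ and $|p-x^\star|\le r$,*

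$$\delta(u)\le C\Big(r+\frac{I(u,p)-V(p)+\sigma(2r)}r\Big). \tag{20}$$

*For $0<\alpha\le1$ the following are equivalent:*

*(a) $V$ is differentiable at $x^\star$, with remainder $O(|p-x^\star|^{1+\alpha})$;*

*(b) for some $c>0$, $J(u)-J(u^\star)\ge c\,\delta(u)^{1+1/\alpha}$ for all $u\in X$;*

*(c) for some $C$, all $u\in X$ and all $p$ with $|p-x^\star|\le1$,*

$$\delta(u)\le C\big(|p-x^\star|^\alpha+[I(u,p)-V(p)]^{\alpha/(1+\alpha)}\big).$$

PROOF. Let $\varepsilon>I(u,p)-V(p)$. Combine lemma 4 with (5) and $\sqrt\varepsilon\le r+\varepsilon/r$. Letting $\varepsilon$ decrease to $I(u,p)-V(p)$ proves (20).

By (4), statement (a) means that $\sigma(r)\le Cr^{1+\alpha}$. Assume this, and put $\varepsilon=I(u,p)-V(p)$. If $\varepsilon\le1$, then (c) follows from (20) with $r=\max\{|p-x^\star|,\varepsilon^{1/(1+\alpha)}\}$, or by letting $r\to0$ if this number vanishes. If $\varepsilon>1$, then (c) holds because $\delta$ is bounded.

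Taking $p=x^\star$ in (c) gives (b). Finally (b), (6) and (8) imply

$$\sigma(r)\le\sup_{s\ge0}\,(Crs-cs^{1+1/\alpha})+Cr^2\le Cr^{1+\alpha}.\qquad■$$

COROLLARY 7 *Assume (A) and let $0<\alpha\le1$. There is a set $S_\alpha\subset R^N$ of zero $(N-1+\alpha)$-dimensional Hausdorff measure with the following property. If $x^\star\notin S_\alpha$ and $u^\star$ is an optimal control satisfying $G(r^2)$, then (b) and (c) of theorem 6 hold. In particular, for a.e. initial state, $G(r^2)$ implies quadratic growth of the cost on all of $X$, in every admissible distance.*

PROOF. Let $S_\alpha$ be the set of points where (a) fails. On any given open ball, $\phi=C|\cdot|^2-V$ is convex for some $C$. Its distributional Laplacian is a positive Radon measure $\nu$. By the density theorem for Radon measures (Mattila 1995, theorem 6.9),

$$\limsup_{s\to0}\,s^{-(N-1+\alpha)}\,\nu(B(x,s))<\infty$$

outside a set of zero $(N-1+\alpha)$-dimensional measure.

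At a point $x$ where this holds, subtract a supporting affine function, so that $\phi\ge0=\phi(x)$. By Green's formula, the mean of $\phi$ on the sphere of center $x$ and radius $r$ equals

$$c_N\int_0^rs^{1-N}\nu(B(x,s))ds=O(r^{1+\alpha}).$$

For $|x'-x|\le r$, convexity bounds $\phi(x')$ by the mean of $\phi$ on $B(x',r)$. This is at most $2^N$ times its mean on $B(x,2r)$. Hence (a) holds at $x$. ■

It remains to give checkable forms of the hypotheses. Put $\mathcal H(z)=\max_Uh(z,\cdot)$.

PROPOSITION 8 *Assume (A). If $h(z,\cdot)$ has a unique maximizer $\hat u(z)$ for every $z\in Z$, then an optimal control exists. Independently of this, the following hold for any optimal control $u^\star$.*

*(a) If (L) holds and $\Delta(t,u)\ge\Phi(c|u-u^\star(t)|)$, then $G(\Phi)$ holds. When $\Phi(r)=r^2$, the distance $\|u-u^\star\|_2$ is admissible.*

*(b) If $\mathcal H$ has a Lipschitz gradient near the curve $z^\star$, then $G(r^2)$ holds. This is the case if (L) holds and the maximizer of $h(z,\cdot)$ is unique and Lipschitz in $z$ near that curve.*

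*(c) Let $U$ be a product of nondegenerate intervals and $h=h_0(z)+\sum u_ih_i(z)$. Suppose that each $\varphi_i(t)=h_i(z^\star(t))$ has finitely many zeros, with $|\varphi_i(t)|\ge c|t-\tau|$ near each zero $\tau$. Suppose also that $\nabla h_i\cdot\Omega\nabla h_l=0$ at $z^\star(\tau)$ whenever $\varphi_i(\tau)=\varphi_l(\tau)=0$, which is automatic if no two of these functions have a common zero. Then $G(r^2)$ and condition (ii) of theorem 2 hold, and $\|u-u^\star\|_1$ is admissible.*

PROOF. Let $u_n$ be minimizing and $z_n=z(u_n,x^\star)$. Passing to a subsequence, $z_n\to z$ uniformly. The map $\hat u$ is continuous, and lemma 3 with $v=\hat u(z_n)$ gives $\int_0^T[\mathcal H(z)-h(z,u_n)]\to0$. As in the proof of theorem 2, $u_n\to\hat u(z)$ in $L^1$. This limit is optimal.

(a) This follows from $|w(t,u)|\le C|u-u^\star(t)|$.

(b) For a.e. $t$, the function $\mathcal H-h(\cdot,u^\star(t))$ has a minimum at $z^\star(t)$. So the nonnegative function $\mathcal H-h(\cdot,u)$ has value $\Delta$ and gradient $-w$ there. Hence $0\le\Delta-w\cdot\xi+C|\xi|^2$ for small $\xi$. Taking $\xi=cw$ with $c$ small gives $\Delta\ge c|w|^2/2$. For the last assertion use $\nabla\mathcal H(z)=\nabla h(z,\hat u(z))$.

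(c) Here $\Delta=\sum|\varphi_i(t)||u_i-u_i^\star(t)|$, which gives (ii). Choose the subdivision so that each $E_j$ contains at most one time at which some $\varphi_i$ vanishes. Call this time $\tau_j$, or take any $\tau_j\in E_j$ if there is none. Let $\Lambda_j$ be spanned by the vectors $\nabla h_i(z^\star(\tau_j))$ with $\varphi_i(\tau_j)=0$. It is isotropic. Put

$$\lambda=\sum_{i:\ \varphi_i(\tau_j)=0}(u_i-u_i^\star(t))\,\nabla h_i(z^\star(\tau_j)).$$

Then $|w-\lambda|+|t-\tau_j||\lambda|\le C\Delta$ on $E_j$. As $\Delta$ is bounded, $G(r^2)$ follows. Finally, $\Delta\ge c|t-\tau_j||u-u^\star(t)|$ on $E_j$, so (12) gives $\|u-u^\star\|_1\le C\rho(u)$. The bound $d(u)\le C\|u-u^\star\|_1$ holds because $\nabla h$ is affine in $u$. ■

## 3. Remarks and examples

### 3.1. Comparison with earlier results

Assumption (A) adds Lipschitz continuity of $f_x,g_x$ in $x$ to the standing assumption of Zolezzi 1994. For this reason, and because of the growth condition, theorem 2 does not contain his theorem 3 in cases where (Z3) is known by other means. His criterion for (Z3), proposition 5 there, requires Lipschitz data and a Lipschitz maximizer. Taken near the extremal, this is the last case of proposition 8(b). In that setting theorem 2 removes (Z4), once an optimal control is given, and reduces (Z1) to differentiability at one point. It also applies when the maximizer is not Lipschitz, or is discontinuous.

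Uniqueness of the optimal trajectory at points of differentiability of $V$ is known for Hamiltonians of class $C^{1,1}$: see Cannarsa, Frankowska 1991 and Cannarsa, Sinestrari 2004, ch. 7. By (15), our condition (2) has the form of the uniqueness test of Osgood 1898, which is the idea behind step 3 of lemma 4. Theorem 5 requires more than nonuniqueness for a differential equation, since both branches must be global minimizers of one problem.

For smoother Hamiltonians, a proximal subgradient of $V$ excludes conjugate points and makes $V$ locally smooth (Cannarsa, Frankowska 2013; Cannarsa, Frankowska, Scarinci 2015). This is the closest precedent we know for the case $\alpha=1$ of theorem 6. Bressan, Mazzola, Nguyen 2025 describe the exceptional initial states for generic terminal costs, with $C^3$ data, dynamics affine in $u$ and uniformly convex running costs. Agrachev, Motta 2026 obtain a Lipschitz extremal flow and second order tests of local optimality for piecewise regular extremals with smooth data. Theorem 6 and corollary 7 use no second derivatives of the data, hold on all of $X$, and cover every $\alpha\in(0,1]$.

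Differentiability of the value function is derived from growth conditions, for parabolic problems, in Domínguez Corella, Jork, Volkwein 2025. Generic well posedness of affine problems under linear perturbations of the cost is proved in Domínguez Corella, Wachsmuth 2023. Here only the $N$ coordinates of the initial state are perturbed.

### 3.2. Examples

In all the examples $N=M=1$.

**(a) A maximizer which is not Lipschitz.** Let $U=[-1,1]$, $g=u$ and $f=\ell(u)+f_0(x)$. Assume that $f_0,k$ have locally Lipschitz derivatives, and that

$$\ell(0)=\ell'(0)=0,\qquad\ell''(u)=1/\log(e/|u|).$$

The maximizer $\hat u$ is unique, but it is not Lipschitz at $q=0$. With $r=|u-u^\star(t)|$, Taylor's formula and the monotonicity of $\ell''$ in $|u|$ give $\Delta\ge\frac18r^2\ell''(r/8)\ge\ell(r/8)$. On $[0,1]$, $\ell(r)$ is comparable to $r^2/\log(e/r)$, so $\ell$ extends to a gauge fulfilling (2). By proposition 8 and theorem 2, the problem is well posed exactly at the points where $V$ is differentiable.

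**(b) Power gauges.** Let $\beta>2$, $U=[-1,1]$, $T=1/2$, $g=u$, $k=0$ and

$$f=(|u|^{\beta/2}\operatorname{sgn}u-x)^2.$$

Every solution of $\dot y=|y|^{2/\beta}\operatorname{sgn}y$ with $|y(0)|\le1/2$ is admissible and has zero cost. Thus $V=0$ near $x^\star=0$, and there are infinitely many optimal controls at $x^\star$. Along $u^\star=0$ we have $\Delta=|u|^\beta$. For these gauges, even smoothness of $V$ near $x^\star$ does not give well posedness.

**(c) A bang-bang problem.** Example (d) of Zolezzi 1994 has $g=ux$, $f=(u-1)x$, $k=0$, $U=[0,1]$, $T=2$ and $x^\star>0$. There $V(p)=-ep$ for $p>0$, and $u^\star$ switches from 1 to 0 at $t=1$. The adjoint state is $e^{1-t}$ on $[0,1]$ and $2-t$ on $[1,2]$. So the switching function $y^\star(q^\star-1)$ has a single simple zero. Proposition 8(c) and theorem 6 sharpen well posedness to

$$\|u-u^\star\|_1\le C\big(|p-x^\star|+\sqrt{I(u,p)-V(p)}\big),\qquad|p-x^\star|\le1.$$

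**(d) The dimension in corollary 7 is optimal.** Given $0<\beta<\alpha$, take a self-similar Cantor set $\Sigma\subset[0,1]$ of dimension $\beta$. Let $F$ be the distribution function of its natural probability measure. Then $F(p+s)-F(p-s)\ge cs^\beta$ for $p\in\Sigma$ and $0<s\le1$.

The inverse $\Pi$ of $p\mapsto p+F(p)$ is Lipschitz. Take $T=1$, $U=[0,1]$, $g=u$, $f=u^2/2$ and $k'(y)=\Pi(y)-y$. The function $y\mapsto(y-p)^2/2+k(y)$ has derivative $\Pi(y)-p$, so the optimal control from $p$ is the constant $F(p)$. It follows that $\Delta=(u-F(p))^2/2$ and $V'=-F$. For $p\in\Sigma$ and $0<r\le1$,

$$2V(p)-V(p+r)-V(p-r)\ge cr^{1+\beta}.$$

Thus $G(r^2)$ holds at every initial state, while (a), (b), (c) of theorem 6 fail on $\Sigma$. Adding $N-1$ constant state variables gives an exceptional set in $R^N$ of dimension $N-1+\beta$.
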